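# Optimal rates of convergence for ridge regression in the functional concurrent model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the coefficient of the Functional Concurrent Model (FCM) in the $L^2$-norm on the whole real line. Under hypotheses in which a number $\alpha>0$ controls the zeros of the second moment of the covariate, Manrique, Crambes and Hilgert obtained the rate $n^{-\min(\alpha,1/2)/(2\alpha+1)}$ for a ridge estimator, and asked whether it is optimal. Under the same hypotheses on the model, we prove that the minimax rate is $n^{-1/3}$ for $\alpha\le 1/4$, $n^{-1/(4\alpha+2)}$ for $1/4\le\alpha\le1/2$, and $n^{-1/4}$ for $\alpha\ge1/2$. One choice of the ridge parameter attains all three. We also determine, up to absolute constants, the minimax risk over classes defined by continuous envelopes. Finally, for a symmetric noise or a centered covariate, we give a data-driven functional regularization parameter. The resulting estimator has the parametric rate when the coefficient is zero and the minimax rate when $\alpha>1/4$. When $\alpha\le1/4$ it loses a logarithmic factor, which no estimator with a uniformly parametric rate at zero can avoid.

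**MSC subject classifications:** Primary 62J07, 62G05, 62C20; secondary 62G20.

**Keywords and phrases:** Functional data, concurrent model, ridge regression, minimax rate, adaptive estimation.

## 1. Introduction

When the response and the covariate of a regression are both curves, the simplest way to link them is to let the response at time $t$ depend on the covariate at the same time. This gives the Functional Concurrent Model (FCM), see Ramsay and Silverman [17] or Şentürk and Müller [18]:

$$\mathcal Y(t)=\beta_0(t)+\beta(t)\,\mathcal X(t)+\epsilon(t),\qquad t\in\mathbb R. \tag{1.1}$$

We allow complex values and work on the whole line, because the Fourier transform turns a convolution model into (1.1). The estimation of $\beta$ is then ill-posed, since the second moment of a square integrable covariate cannot stay away from zero.

Manrique, Crambes and Hilgert [15] introduced the Functional Ridge Regression Estimator (FRRE) for this problem. Their main result [15, Theorem 3.5] bounds its $L^2$ error by $O_P(n^{-\gamma})$, where $\gamma=\min(\alpha,1/2)/(2\alpha+1)$ and $\alpha$ bounds the order of the zeros of the second moment of the covariate. They ask in their Remark 3.8 whether this rate is optimal.

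To our knowledge this question has remained open, although neighbouring problems have been studied. Mathé, Nair and Hofmann [16] regularize multiplication operators with a known deterministic multiplier. With random inputs and a discrete spectrum, rates are given by de Hoop et al. [5] for white noise, by Magnani et al. [14] for bounded inputs, and by Zhang, Wang and Lu [20] under a uniform comparison of fourth and second moments. Kneip, Liebl and Otto [12] estimate a concurrent effect together with a historical one, on a compact interval where the variance of the covariate is positive. These works do not cover the setting of [15], where the second moment of the covariate may vanish and its kurtosis may be unbounded.

The purpose of this paper is to find the optimal exponent $\gamma^*$ under the hypotheses of [15, Theorem 3.5]. The answer is the following.

| | $0<\alpha\le 1/4$ | $1/4\le\alpha\le1/2$ | $\alpha\ge1/2$ |
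|---|---|---|---|
| exponent $\gamma$ of [15] | $\alpha/(2\alpha+1)$ | $\alpha/(2\alpha+1)$ | $1/(4\alpha+2)$ |
| optimal exponent $\gamma^*$ | $1/3$ | $1/(4\alpha+2)$ | $1/4$ |

Thus $\gamma^*>\gamma$ unless $\alpha=1/2$. Two sources of error compete. The noise gives the exponent $1/3$, which is the classical order of Tikhonov regularization (Engl, Hanke and Neubauer [9]). The other two regimes come from the random design: there may be short intervals on which every sampled covariate curve vanishes, although the second moment is positive there.

Section 2 defines the estimator and the general hypotheses. Section 3 contains the upper and lower bounds, together with a minimax theorem that allows zeros of any order. In Section 4 the regularization parameter is chosen from the data. Section 5 concludes, and Section 6 gathers the proofs.

## 2. Estimator and hypotheses

As in [15], the results are stated for an i.i.d. sample $(X_i,Y_i)_{i\le n}$ of the model without intercept

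$$Y(t)=\beta(t)X(t)+\epsilon(t), \tag{2.1}$$

where $X$ need not be centered. Remark 2.1 explains how to return to (1.1).

### 2.1. The ridge estimator

Let $S:=\sum_{i=1}^n|X_i|^2$ and $A:=\sum_{i=1}^nY_iX_i^*$, where $*$ denotes complex conjugation. The FRRE of [15] is

$$\hat\beta_\lambda:=\frac{A}{S+\lambda}. \tag{2.2}$$

The parameter $\lambda$ is either a positive number or a function of $t$ with values in $[0,\infty]$. The estimator is set to zero where the denominator is $0$ or $\infty$.

### 2.2. Notations and general hypotheses

We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb R,\mathbb C)$, and $\|\cdot\|_\infty$ for that of the space $C_0$ of continuous functions vanishing at infinity. For a continuous $f$, $\operatorname{supp}f$ is the open set $\{f\ne0\}$. The following general hypotheses of [15] are assumed throughout.

- **(H1)** $X$ and $\epsilon$ are independent random elements of $C_0\cap L^2$, and $\mathbb E\epsilon=0$.
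- **(H2)** $\beta\in C_0\cap L^2$.
- **(H3)** $\mathbb E\|X\|^2$, $\mathbb E\|X\|_\infty^2$, $\mathbb E\|\epsilon\|^2$ and $\mathbb E\|\epsilon\|_\infty^2$ are finite.

A *model* consists of $\beta$ and the laws of $X$ and $\epsilon$. We use the following functions of $t$:

$$\varphi:=\mathbb E|X|^2,\qquad \psi:=\mathbb E|X|^4,\qquad \sigma^2:=\mathbb E|\epsilon|^2,\qquad \kappa:=\psi/\varphi^2\in[1,\infty].$$

The function $\varphi$ is continuous by (H3), and the kurtosis $\kappa$ is set to $1$ where $\varphi=0$. The ratio $|\beta/\varphi|$ is $0$ where $\beta=0$, and $+\infty$ where $\varphi=0\ne\beta$.

**Remark 2.1.** Consider (1.1) and put $X:=\mathcal X-\mathbb E\mathcal X$. The differences $(\mathcal X_{2i}-\mathcal X_{2i-1})/\sqrt2$ and $(\mathcal Y_{2i}-\mathcal Y_{2i-1})/\sqrt2$ form a sample of size $\lfloor n/2\rfloor$ of (2.1), with the same $\beta,\varphi,\sigma$ and a symmetric noise. The moments in (H3) are at most doubled. So is $\psi$, because

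$$\mathbb E|X_1-X_2|^4=2\psi+2\varphi^2+4\,\mathbb E(\operatorname{Re}X_1X_2^*)^2\le8\psi.$$

Hence the rates below hold for (1.1). If $\tilde\beta$ estimates $\beta$, then $\bar{\mathcal Y}_n-\tilde\beta\bar{\mathcal X}_n$ estimates $\beta_0$ with error at most $\|\bar\epsilon_n\|+\|\bar{\mathcal X}_n\|_\infty\|\tilde\beta-\beta\|$, where the bars denote empirical means.

## 3. Asymptotic properties of the FRRE

### 3.1. Risk bound and consistency

**Proposition 3.1.** *For every $n\ge1$ and every number $\lambda>0$,*

$$\mathbb E\|\hat\beta_\lambda-\beta\|^2\le\int|\beta|^2\min\Big(1,\frac{6\lambda^2}{n^2\varphi^2}\Big)+\int|\beta|^2\Big(1-\frac1\kappa\Big)^n+\frac{\|\sigma\|^2}{4\lambda}. \tag{3.1}$$

*Moreover, if $\beta=0$ almost everywhere on $\{\varphi=0\}$, $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $\mathbb E\|\hat\beta_{\lambda_n}-\beta\|^2\to0$.*

The variance bound used in [15] has order $n/\lambda^2$, which forces $\lambda_n/\sqrt n\to\infty$. In (3.1) it has order $1/\lambda$. The middle term does not depend on $\lambda$, and we shall see that it is intrinsic to the problem.

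### 3.2. Optimal rate of convergence

Let $Z:=\operatorname{supp}\beta\cap\partial(\operatorname{supp}\varphi)$. We recall the hypotheses that [15, Theorem 3.5] places on the model, with their original labels.

- **(A1)** $\overline{\operatorname{supp}\beta}\subset\overline{\operatorname{supp}\varphi}$.
- **(A3)** $\int\psi<\infty$.
- **(A4)** $\|\beta/\varphi\|<\infty$.
- **(A5)** There are $\alpha>0$ and open neighbourhoods $J_p\subset\operatorname{supp}\beta$ of the points $p\in Z$, of uniformly bounded length, such that:
  - (a) $\varphi(t)\ge|t-p|^\alpha$ on $J_p$, and $\sup_p\|1/\varphi\|_{L^2(J_p)}<\infty$;
  - (b) $\sum_{p\in Z}\sup_{J_p}|\beta|^2<\infty$;
  - (c) $\sup_{\mathbb R\setminus J}|\beta/\varphi|<\infty$, where $J:=\bigcup_pJ_p$.

In [15] the set $\partial(\operatorname{supp}\varphi)$ is left out of the integral in (A4). This makes no difference, since $\{\varphi=0\ne\beta\}=Z$ by (A1), and $Z$ is countable by (A5b).

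Let $\mathcal P_\alpha(M)$ be the set of models that satisfy these hypotheses and in which every quantity required to be finite in (H3) and (A3)–(A5) is at most $M$. Each model covered by [15, Theorem 3.5] belongs to $\mathcal P_\alpha(M)$ for $M$ large enough. Define

$$\bar\alpha:=\min\Big(\alpha,\frac12\Big),\qquad \gamma^*:=\min\Big(\frac13,\frac1{4\bar\alpha+2}\Big).$$

**Theorem 3.2.** *Let $\lambda_n:=n^{2/3}$. For all $\alpha>0$, $M\ge1$ and $n\ge1$,*

$$\sup_{\mathcal P_\alpha(M)}\mathbb E\|\hat\beta_{\lambda_n}-\beta\|^2\le11M^3\,n^{-2\gamma^*}.$$

The next theorem shows that no estimator has a better exponent. This holds uniformly, and also in the weaker sense used in [15], where the model is fixed as $n$ grows.

**Theorem 3.3.** *Let $\alpha>0$ and $M\ge10$, and let $(\tilde\beta_n)$ be any sequence of estimators.*

*(i) For every $n\ge4$,*

$$\sup_{\mathcal P_\alpha(M)}\mathbb P\Big(\|\tilde\beta_n-\beta\|\ge\frac{n^{-\gamma^*}}{40}\Big)\ge\frac17 .$$

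*(ii) For every positive sequence $\delta_n\to0$, there is a fixed model in $\mathcal P_\alpha(M)$ under which $\|\tilde\beta_n-\beta\|$ is not $O_P(\delta_nn^{-\gamma^*})$.*

*Both statements remain true if the covariate is required to be centered and the noise to be Gaussian.*

With the same parameter we also obtain results that do not use (A5).

**Corollary 3.4.** *Let $\lambda_n:=n^{2/3}$, and fix a model that satisfies (A4).*

*(i) Under (A3), $\mathbb E\|\hat\beta_{\lambda_n}-\beta\|^2=o(n^{-1/2})$.*

*(ii) If $\psi$ is bounded, or if (A3) holds and $\beta/\varphi$ is bounded, then $\mathbb E\|\hat\beta_{\lambda_n}-\beta\|^2=O(n^{-2/3})$.*

**Remark 3.5.** By (i), the conclusion of [15, Theorem 3.5] is improved even at $\alpha=1/2$, where $O_P$ becomes $o_P$. Part (ii) covers the models of [15, Corollary 3.9 and Theorem 3.11], and raises their best exponent from $1/4$ to $1/3$. It also covers all Gaussian covariates that satisfy (A4). The two slower regimes can therefore only be caused by an unbounded fourth moment.

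### 3.3. Further results

If $\varphi(t)$ has exact order $|t-p|^\alpha$ near a point where $\beta(p)\ne0$, then (A4) forces $\alpha<1/2$. We now remove this restriction.

Let $b,s,f$ be nonnegative functions such that $b,s,\sqrt f\in C_0\cap L^2$ and $s>0$. Let $k:\mathbb R\to[1,\infty]$ be continuous. We denote by $\mathcal E$ the set of models such that, at every $t$,

$$|\beta|\le b,\qquad\sigma\le s,\qquad\varphi\ge f,\qquad\kappa\le k .$$

**Theorem 3.6.** *Put $\Lambda:=s^2/b^2$ and*

$$\rho_n:=\int\min\Big(b^2,\frac{s^2}{nf}\Big)+\int b^2\Big(1-\frac1k\Big)^n .$$

*For every $n\ge1$, the infimum being taken over all estimators,*

$$\frac{\rho_n}{15}\le\inf_{\tilde\beta}\sup_{\mathcal E}\mathbb E\|\tilde\beta-\beta\|^2\le\sup_{\mathcal E}\mathbb E\|\hat\beta_\Lambda-\beta\|^2\le2\rho_n .$$

**Remark 3.7.** The first term of $\rho_n$ is the analogue of the minimax risk over hyperrectangles of Donoho, Liu and MacGibbon [7]. The second one is the cost of the random design. Ridge parameters that depend on $t$ appear in [15] and, for density deconvolution, in Hall and Meister [10].

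Here are two examples, in which $k$ is a finite constant.

- *A zero of any order.* Take $b=s=e^{-|t|}$ and $f=\min(1,|t|^\alpha)e^{-|t|}$. Then $\rho_n$ has order $n^{-1}$ if $\alpha<1$, $n^{-1}\log n$ if $\alpha=1$, and $n^{-1/\alpha}$ if $\alpha>1$. These rates are attained with the constant parameter $\lambda=1$.
- *Polynomial tails.* Take $b=(1+|t|)^{-u}$, $s=(1+|t|)^{-v}$ and $f=(1+|t|)^{-2z}$, with $u,v,z>1/2$ and $z>v-1/2$. Then $\rho_n$ has order $n^{-(2u-1)/(2(u+z-v))}$.

## 4. Selection of the regularization parameter

The best parameter in Section 3 depends on the class of models, so we now choose it from the data. We add one hypothesis.

- **(S)** For every $t$, $\epsilon(t)$ and $-\epsilon(t)$ have the same law.

By Remark 2.1, (S) can be obtained by taking differences, both in model (1.1) and in model (2.1) with a centered covariate. We write $\mathcal P^s_\alpha(M)$ for the models of $\mathcal P_\alpha(M)$ that satisfy (S).

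### 4.1. An explicit functional regularization parameter

Let $V:=\sum_{i=1}^n|Y_iX_i|^2$ and, where $S>0$, let $\tau:=4\sqrt{\log(1+n/S)}$. Define

$$\hat\Lambda:=\frac{S\,\tau\sqrt V}{|A|-\tau\sqrt V}\quad\text{if } S>0 \text{ and } |A|>\tau\sqrt V,\qquad\hat\Lambda:=\infty\quad\text{otherwise}.$$

The corresponding FRRE vanishes where $A=0$, and elsewhere equals

$$\check\beta:=\hat\beta_{\hat\Lambda}=\frac AS\Big(1-\frac{\tau\sqrt V}{|A|}\Big)_+ . \tag{4.1}$$

We compare its risk with

$$\omega_n:=\min\Big\{|\beta|^2,\ \frac{\ell_\varphi}{n}\Big(\frac{\sigma^2}{\varphi}+\kappa|\beta|^2\Big)\Big\},\qquad\ell_\varphi:=\log\Big(e+\frac1\varphi\Big),$$

with the convention $\omega_n:=|\beta|^2$ where $\varphi=0$ or $\kappa=\infty$.

**Theorem 4.1.** *Under (S), for every $n\ge1$ and at every $t\in\mathbb R$,*

$$\mathbb E|\check\beta-\beta|^2\le400\,\omega_n+\frac{6\sigma^2}{n}. \tag{4.2}$$

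**Remark 4.2.** Formula (4.1) is a soft thresholding rule, and (4.2) is an oracle inequality in the sense of Donoho and Johnstone [6]. Thresholds that grow with the degree of ill-posedness are used by Johnstone [11]. Self-normalization under symmetry goes back to Efron [8], and Belloni, Chernozhukov and Wang [2] use self-normalized sums to choose penalties.

Here the noise needs only two moments, and the logarithm in $\omega_n$ does not involve $n$. In particular, under (S) and (A3), the mean square error of $\check\beta$ on a compact subset of $\operatorname{supp}\varphi$ is $O(1/n)$. The best exponent for the norm in [15, Theorem 3.10] is $1/4$.

### 4.2. The optimal adaptive rate

A direct use of (4.2) on $\mathcal P^s_\alpha(M)$ would cost a logarithmic factor for every $\alpha$. For $\alpha>1/4$ this factor disappears if we stop shrinking wherever an independent sample shows a clear signal.

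To keep the notation light, suppose that there are $2n$ observations. The first $n$ give $S$, $A$ and $\check\beta$, and the others give $S'$ and $A'$. At each $t$ consider the events

$$G':=\{S'\ge n^{2/3},\ |A'|>n^{-1/6}S'\},\qquad G:=G'\cap\{S\ge n^{2/3}\}.$$

Let $\bar\beta:=A/S$ on $G$, and $\bar\beta:=\check\beta$ otherwise. This is the FRRE whose parameter is $0$ on $G$ and $\hat\Lambda$ elsewhere. It depends neither on $\alpha$ nor on $M$. Put

$$r_n(\alpha):=\Big(\frac{\log n}{n}\Big)^{2/3}+n^{-1/(2\bar\alpha+1)} .$$

**Theorem 4.3.** *(i) Under (S), at every $t$ and with an absolute constant $C$,*

$$\mathbb E|\bar\beta-\beta|^2\le C(1+\sigma^2)\Big(\omega_n+\frac{\sigma^2}n\Big).$$

*In particular, $\mathbb E\|\bar\beta\|^2\le CM(1+M)/n$ for the models of $\mathcal P^s_\alpha(M)$ with $\beta=0$.*

*(ii) For all $\alpha>0$, $M\ge1$ and $n\ge2$, with a constant $C_M$ that depends only on $M$,*

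$$\sup_{\mathcal P^s_\alpha(M)}\mathbb E\|\bar\beta-\beta\|^2\le C_M\,r_n(\alpha).$$

For $\alpha>1/4$, $r_n(\alpha)$ has the minimax order $n^{-2\gamma^*}$. For $\alpha\le1/4$ it is larger by a factor $(\log n)^{2/3}$. This loss is necessary.

**Theorem 4.4.** *Let $\alpha,\delta>0$ and $M\ge10$. Suppose that estimators $\tilde\beta_n$ satisfy $\mathbb E\|\tilde\beta_n\|^2=O(n^{-2/3-\delta})$ uniformly over the models of $\mathcal P^s_\alpha(M)$ with $\beta=0$. Then*

$$\liminf_{n\to\infty}\ \frac1{r_n(\alpha)}\sup_{\mathcal P^s_\alpha(M)}\mathbb E\|\tilde\beta_n-\beta\|^2>0 .$$

**Remark 4.5.** A logarithmic cost of adaptation is well known for estimation at a point (Lepski [13], Brown and Low [4]), and our proof follows their argument. It occurs here for an integrated loss because the noise may have rank one.

## 5. Conclusions

Under the hypotheses of [15, Theorem 3.5] on the model, the optimal exponent is $\gamma^*$, and the FRRE attains it with $\lambda_n=n^{2/3}$. With a suitable functional parameter, the FRRE is also minimax up to an absolute constant on each envelope class $\mathcal E$. For a symmetric noise or a centered covariate, a parameter computed from the data attains the best rate compatible with a uniformly parametric risk at $\beta=0$.

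Our lower bounds concern the worst case in each class, so particular models may be estimated faster. We have not optimized the numerical constants, and we have not studied the cross-validation criteria of [15]. These criteria and the FCM with several covariates are natural subjects for further work.

## 6. Proofs

We omit the argument $t$, and write $\mathbb E_X$ for the expectation conditional on all the covariate curves. By (H1), for a deterministic $\lambda\in(0,\infty)$,

$$\mathbb E_X|\hat\beta_\lambda-\beta|^2=\frac{\lambda^2|\beta|^2+\sigma^2S}{(S+\lambda)^2}. \tag{6.1}$$

The same formula holds for $\lambda=0$ on $\{S>0\}$.

### 6.1. Proof of Proposition 3.1

The first lemma compares $S$ with a binomial variable. It rests on the extremal property of two-point laws used by Bennett [3].

**Lemma 6.1.** *If $\varphi(t)>0$ and $\lambda>0$, then at the point $t$*

$$\mathbb E\frac{\lambda}{S+\lambda}\le\Big(1-\frac1\kappa\Big)^n+\frac{2\lambda}{n\varphi},\qquad \mathbb E\frac{\lambda^2}{(S+\lambda)^2}\le\Big(1-\frac1\kappa\Big)^n+\frac{6\lambda^2}{n^2\varphi^2}.$$

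*Proof of Lemma 6.1.* We may assume that $\kappa<\infty$. For $u>0$, the function $h(x):=(1-e^{-ux})/x=\int_0^ue^{-vx}dv$ is convex. Jensen's inequality for the probability measure $|X|^2d\mathbb P/\varphi$ gives

$$1-\mathbb Ee^{-u|X|^2}=\mathbb E\big[|X|^2h(|X|^2)\big]\ge\varphi\,h(\psi/\varphi)=\frac{1-e^{-u\kappa\varphi}}{\kappa}.$$

Therefore $\mathbb Ee^{-uS}\le\mathbb Ee^{-u\kappa\varphi B}$, where $B$ is binomial with parameters $n$ and $1/\kappa$. For $r=1,2$ we have $(x+\lambda)^{-r}=\int_0^\infty u^{r-1}e^{-u(x+\lambda)}du$. Hence

$$\mathbb E\frac{\lambda^r}{(S+\lambda)^r}\le\mathbb E\frac{\lambda^r}{(\kappa\varphi B+\lambda)^r}\le\mathbb P(B=0)+\Big(\frac{\lambda}{\kappa\varphi}\Big)^r\,\mathbb E[B^{-r};B\ge1].$$

On $\{B\ge1\}$ we have $B^{-1}\le2/(B+1)$ and $B^{-2}\le6/((B+1)(B+2))$. Shifting the index in the binomial sum gives $\mathbb E(B+1)^{-1}\le\kappa/n$ and $\mathbb E[(B+1)(B+2)]^{-1}\le\kappa^2/n^2$. The lemma follows. □

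*Proof of Proposition 3.1.* Since $S/(S+\lambda)^2\le1/(4\lambda)$, formula (6.1) gives

$$\mathbb E\|\hat\beta_\lambda-\beta\|^2\le\int|\beta|^2\,\mathbb E\frac{\lambda^2}{(S+\lambda)^2}+\frac{\|\sigma\|^2}{4\lambda}.$$

The expectation under the integral is at most $1$, so Lemma 6.1 yields (3.1).

Where $\varphi>0$, the law of large numbers and $\lambda_n/n\to0$ give $\lambda_n/(S+\lambda_n)\to0$ almost surely. Consistency follows by dominated convergence. □

### 6.2. Proof of Theorem 3.2

We have $(1-1/\kappa)^n\le e^{-n/\kappa}\le\min(1,\kappa/n)$. Thus (3.1) with $\lambda_n=n^{2/3}$ gives

$$\mathbb E\|\hat\beta_{\lambda_n}-\beta\|^2\le\Big(6\|\beta/\varphi\|^2+\frac{\|\sigma\|^2}4\Big)n^{-2/3}+D_n,\qquad D_n:=\int|\beta|^2\min\Big(1,\frac\kappa n\Big). \tag{6.2}$$

Since $6M^2+M/4+4M^3\le11M^3$, the theorem is a consequence of the next lemma.

**Lemma 6.2.** *If $M\ge1$, then $D_n\le4M^3n^{-1/(2\bar\alpha+1)}$ on $\mathcal P_\alpha(M)$.*

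*Proof of Lemma 6.2.* Outside $J$, (A5c) gives $|\beta|^2\kappa=|\beta/\varphi|^2\psi\le M^2\psi$. This region contributes at most $M^3/n$.

Fix $p\in Z$. Suppose first that $\alpha\le1/2$, and put $h:=n^{-1/(2\alpha+1)}$. We split $J_p$ according to whether $|t-p|\le h$, and use the first part of (A5a):

$$\int_{J_p}\min\Big(1,\frac{\psi}{n\varphi^2}\Big)\le2h+\frac{M}{nh^{2\alpha}}=(2+M)h .$$

Suppose next that $\alpha>1/2$. We use $\min(1,x)\le\sqrt x$, the Cauchy–Schwarz inequality and the second part of (A5a):

$$\int_{J_p}\min\Big(1,\frac{\psi}{n\varphi^2}\Big)\le\frac1{\sqrt n}\int_{J_p}\frac{\sqrt\psi}{\varphi}\le\frac{M^{3/2}}{\sqrt n}.$$

In both cases the integral is at most $3M^2n^{-1/(2\bar\alpha+1)}$. It remains to multiply by $\sup_{J_p}|\beta|^2$ and to sum over $p$ with (A5b). □

*Proof of Corollary 3.4.* We use (6.2). For (i), write $\sqrt nD_n=\int|\beta|^2\min(\sqrt n,\kappa/\sqrt n)$. The integrand tends to zero almost everywhere by (A3). It is bounded almost everywhere by $|\beta|^2\sqrt\kappa\le\|\beta\|_\infty|\beta/\varphi|\sqrt\psi$, which is integrable. Hence $\sqrt nD_n\to0$.

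For (ii), we have $nD_n\le\int|\beta/\varphi|^2\psi$, which is finite in both cases. □

### 6.3. Proof of Theorem 3.3

From now on $\zeta$ denotes a uniform random sign, $\Phi$ the standard normal distribution function, and $w(t):=(1-|2t-1|)_+$. The function $w$ vanishes outside $(0,1)$, and $\|w\|^2=1/3$. We start with two instances of Le Cam's two-point method (see Tsybakov [19, Ch. 2]).

**Lemma 6.3.** *Let $g\in C_0\cap L^2$ be real, and let $U:=\operatorname{supp}g$. Consider two models with the same law of $(X,\epsilon)$ and with coefficients $\beta_\circ\pm g$. For an estimator $\tilde\beta$ based on $n$ observations, let $\bar p$ be the average over the two models of $\mathbb P(\|\tilde\beta-\beta\|_{L^2(U)}\ge\|g\|)$.*

*(a) If $X$ vanishes on $U$ with probability at least $q$, then $\bar p\ge q^n/2$.*

*(b) Suppose that $X=\zeta\sqrt f$ on $U$ for a deterministic $f\ge0$, and that $\epsilon=\xi\sqrt{nf}\,g+\epsilon'$, where $\xi$ is standard normal and independent of $(X,\zeta,\epsilon')$. Then $\bar p\ge\Phi(-1)>0.158$.*

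*Proof of Lemma 6.3.* The two coefficients are at distance $2\|g\|$ in $L^2(U)$. So $\tilde\beta$ is always at distance at least $\|g\|$ from one of them. This gives $2\bar p\ge1-d$, where $d$ is the total variation distance between the two laws of the sample.

In case (a), build both samples from the same $(X_i,\epsilon_i)$. They coincide with probability at least $q^n$, so $1-d\ge q^n$.

In case (b), write

$$Y=\beta_\circ X+\epsilon'+\zeta\sqrt f\,g\,(\pm1+\sqrt n\,\zeta\xi).$$

The variable $\zeta\xi$ is standard normal and independent of $(X,\zeta,\epsilon')$. Hence $d$ is at most the distance between $N(1,n)^{\otimes n}$ and $N(-1,n)^{\otimes n}$, which equals $1-2\Phi(-1)$. □

*Proof of Theorem 3.3.* We superpose perturbations designed for a sparse sequence of sample sizes, as in the individual lower bounds of Antos, Györfi and Kohler [1].

**Step 1: the models.** Put $a_j:=2^{-j}$ for $j\ge1$. Let $(n_j)$ be integers such that, with $h_j:=n_j^{-1/(2\bar\alpha+1)}$,

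$$n_1\ge4,\qquad n_{j+1}\ge27n_j,\qquad(2h_j)^{\bar\alpha}\le2a_j .$$

Any $n_1\ge4$ is allowed, because $h_1\le1/2$. The later terms only have to be large enough.

The intervals $I_j:=[h_j,(1+a_j)h_j]$ are disjoint and contained in $(0,3/4]$. Let $\chi_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ on the middle third of $I_j$, and equal to $0$ outside $I_j$. Put $\alpha_0:=\min(\alpha,1/4)$ and

$$f(t):=\min\big(|t|^{\alpha_0},e^{1-|t|}\big).$$

Let $g_j^0$ be the tent function of height $a_j$ on the middle third of $I_j$. Let

$$g_j^\infty(t):=a_jf(t)\,w(t-t_j),\qquad t_j:=2+\tfrac13\log n_j .$$

All the functions $g_j^0$ and $g_j^\infty$ have disjoint supports. On $[t_j,t_j+1]$ we have $e^{-2}n_j^{-1/3}\le f\le n_j^{-1/3}$. Consequently

$$\|g_j^0\|^2=\frac{a_j^3h_j}9,\qquad\|g_j^\infty\|^2\ge\frac{a_j^2n_j^{-2/3}}{3e^4},\qquad\sqrt{n_jf}\,g_j^\infty\le a_j . \tag{6.3}$$

Take independent variables $\zeta$, $B_j$ and $\xi_j$, where $B_j$ is Bernoulli with mean $1/n_j$ and $\xi_j$ is standard normal. For a family of signs $\theta=(\theta_j^0,\theta_j^\infty)_{j\ge1}$, define

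$$X:=\zeta\Big[\Big(1-\sum_j\chi_j\Big)f+\sum_j\chi_j\,|t|^{\bar\alpha}\,n_jB_j\Big]^{1/2},\qquad\epsilon:=\sum_j\xi_j\sqrt{n_jf}\,g_j^\infty,$$

$$\beta_\theta:=\min\big(1,(2-|t|)_+\big)+\sum_j\big(\theta_j^0g_j^0+\theta_j^\infty g_j^\infty\big).$$

The covariate is centered and the noise is Gaussian.

**Step 2: these models belong to $\mathcal P_\alpha(10)$.** By the Borel–Cantelli lemma, almost surely only finitely many $B_j$ are nonzero. So $X$ is continuous at $0$ and belongs to $C_0\cap L^2$. We have $\varphi\le f$, and

$$\mathbb E\|X\|^2\le\int f\le4,\qquad\mathbb E\|X\|_\infty^2\le1+\sum_j(2h_j)^{\bar\alpha}\le3 .$$

Since $\int f^2\le3$ and $n_jh_j^{2\bar\alpha+1}=1$,

$$\int\psi\le2\int f^2+2\sum_ja_jh_j(2h_j)^{2\bar\alpha}n_j\le6+4\sum_ja_j=10 .$$

By (6.3), both $\|\epsilon\|^2$ and $\|\epsilon\|_\infty^2$ are at most $\sum_ja_j^2\xi_j^2$, whose expectation is $1/3$. In particular $a_j\xi_j\to0$ and $\epsilon\in C_0\cap L^2$ almost surely. Likewise $\beta_\theta\in C_0\cap L^2$, with continuity at $0$ because $a_j\to0$. On $[-1,1]$ we have $1/2\le\beta_\theta\le3/2$.

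The function $\varphi$ vanishes only at $0$. So (A1) holds and $Z=\{0\}$. Take $J_0:=(-1,1)$. On this interval $\varphi\ge|t|^{\bar\alpha}\ge|t|^\alpha$, and

$$\int_{J_0}\varphi^{-2}\le\int_{-1}^1|t|^{-1/2}dt+\sum_j\int_{I_j}\frac{dt}t\le4+\sum_ja_j=5 .$$

Outside $J_0$ we have $|\beta_\theta/\varphi|\le e$. Finally, $\|\beta_\theta/\varphi\|^2\le\frac94\cdot5+2e^2+\frac13<27$. Thus (A4) and (A5) hold with constants at most $10$.

**Step 3: testing.** Draw the signs $\theta$ independently and uniformly. Fix $j$, and take $n=n_j$.

The covariate vanishes on $\operatorname{supp}g_j^0$ when $B_j=0$. So, conditionally on the other signs, Lemma 6.3(a) applies to $g_j^0$ and gives $\bar p\ge\frac12(1-1/n_j)^{n_j}\ge\frac12(3/4)^4>1/7$. In the same way, Lemma 6.3(b) applies to $g_j^\infty$ and gives $\bar p>1/7$. By (6.3),

$$\max\big(\|g_j^0\|,\|g_j^\infty\|\big)\ge d_j:=\frac{a_j^{3/2}n_j^{-\gamma^*}}{13}.$$

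Therefore $p_j(\theta):=\mathbb P_\theta(\|\tilde\beta_{n_j}-\beta_\theta\|\ge d_j)$ has mean at least $1/7$ with respect to $\theta$.

For (i), take $n_1=n$ and note that $d_1\ge n^{-\gamma^*}/40$.

For (ii), choose the $n_j$ so that, in addition, $\delta_{n_j}\le4^{-j}$ for $j\ge2$. Fatou's lemma applied to $1-p_j$ shows that $\limsup_jp_j(\theta)$ has mean at least $1/7$. So there is one $\theta$ with $\limsup_jp_j(\theta)\ge1/7$. Since $d_j/(\delta_{n_j}n_j^{-\gamma^*})\ge2^{j/2}/13\to\infty$, the error in this model is not $O_P(\delta_nn^{-\gamma^*})$. □

### 6.4. Proof of Theorem 3.6

We begin with the upper bound. Where $b=0$, both $\beta$ and $\hat\beta_\Lambda$ vanish. Elsewhere $\sigma^2\le b^2\Lambda$, so (6.1) and Lemma 6.1 give

$$\mathbb E|\hat\beta_\Lambda-\beta|^2\le b^2\,\mathbb E\frac{\Lambda}{S+\Lambda}\le\min\Big(b^2,\frac{2s^2}{nf}\Big)+b^2\Big(1-\frac1k\Big)^n .$$

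The integral of the right side is at most $2\rho_n$.

For the lower bound, let $R$ be the minimax risk, and let $\rho_{n,1}$ and $\rho_{n,2}$ be the two terms of $\rho_n$. Put

$$g:=\frac{bs}{(nfb^2+s^2)^{1/2}},\qquad X:=\zeta\sqrt f,\qquad\epsilon:=\xi\sqrt{nf}\,g,$$

where $\xi$ is standard normal and independent of $\zeta$. The function $g$ is continuous, $g\le b$ and $\sqrt{nf}g\le s$. So the two models with $\beta=\pm g$ belong to $\mathcal E$. Since $g^2\ge\frac12\min(b^2,s^2/(nf))$, Lemma 6.3(b) gives

$$R\ge\Phi(-1)\|g\|^2\ge\rho_{n,1}/13 .$$

Next take finitely many disjoint bounded open intervals $I_j$, and finite numbers $k_j$ with $1\le k_j\le\inf_{I_j}k$. Let $g_j$ be continuous, with $0\le g_j\le b$, and zero outside a compact subset of $I_j$. Let $\chi_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $\operatorname{supp}g_j$ and to $0$ outside $I_j$. With independent Bernoulli variables $B_j$ of means $1/k_j$, and with signs $\theta_j$, put

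$$X:=\zeta\sqrt f\,\Big[1+\sum_j\chi_j(k_jB_j-1)\Big]^{1/2},\qquad\epsilon:=0,\qquad\beta:=\sum_j\theta_jg_j .$$

Then $\varphi=f$ and $\kappa\le1+\sum_j\chi_j^2(k_j-1)\le k$, so these models belong to $\mathcal E$. We average over independent uniform signs and apply Lemma 6.3(a) on each of the disjoint sets $\operatorname{supp}g_j$. This gives

$$R\ge\frac12\sum_j\Big(1-\frac1{k_j}\Big)^n\|g_j\|^2 .$$

The function $(1-1/k)^n$ is bounded and continuous, and $b\in L^2$. So the supremum of the right side over all these choices is $\rho_{n,2}/2$. Altogether, $\rho_n\le13R+2R$. □

### 6.5. Proofs of the results of Section 4

If $\varphi>0$ and $\kappa<\infty$, Chebyshev's inequality gives

$$\mathbb P(S<n\varphi/2)\le4\kappa/n . \tag{6.4}$$

The main step is a bound that holds for every realization of the design.

**Lemma 6.4.** *Under (S), at every $t$, $\mathbb E_X|\check\beta-\beta|^2\le32|\beta|^2+6\sigma^2/n$.*

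*Proof of Lemma 6.4.* We first record an inequality for independent uniform signs $\eta_i$ and complex numbers $z_i$. Put $T:=\sum\eta_iz_i$ and $W:=\sum|z_i|^2$. We claim that

$$\mathbb E\big(|T|-u\sqrt W\big)_+^2\le3We^{-u^2/4},\qquad u\ge0 . \tag{6.5}$$

We may assume that $W=1$. If the $z_i$ are real, then $\mathbb Ee^{vT}\le e^{v^2/2}$ for all real $v$. Taking $v=\xi/\sqrt2$ with an independent standard normal $\xi$, and integrating over $\xi$, we get $\mathbb Ee^{T^2/4}\le\sqrt2$. For complex $z_i$, $|T|^2$ is a convex combination of the squares of the normalized real and imaginary parts of $T$. So $\mathbb Ee^{|T|^2/4}\le\sqrt2$ by convexity. Now (6.5) follows from

$$(x-u)_+^2\le(x^2-u^2)_+\le\frac4e\,e^{(x^2-u^2)/4},\qquad x\ge0 .$$

If $S=0$, then $\check\beta=0$ and the lemma is clear. Suppose that $S>0$, and put

$$I:=\{i:|\epsilon_i|>2|\beta X_i|\},\qquad T:=\sum_{i\in I}\epsilon_iX_i^*,\qquad W:=\sum_{i\in I}|\epsilon_iX_i|^2 .$$

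For $i\notin I$ we have $|\epsilon_iX_i|\le2|\beta||X_i|^2$, so $|A|\le3|\beta|S+|T|$. For $i\in I$ we have $|Y_i|\ge|\epsilon_i|/2$, so $V\ge W/4$. Hence

$$|\check\beta-\beta|\le|\beta|+\frac{(|A|-\tau\sqrt V)_+}{S}\le4|\beta|+\frac{(|T|-\tau\sqrt W/2)_+}{S}.$$

By (S) and (H1), replacing each $\epsilon_i(t)$ by $\eta_i\epsilon_i(t)$ does not change the conditional law of the noise values. It does not change $I$, $W$ or $\tau$ either. We can therefore apply (6.5) with $u=\tau/2$, for which $e^{-u^2/4}=S/(S+n)$. Since $\mathbb E_XW\le\sigma^2S$,

$$\mathbb E_X|\check\beta-\beta|^2\le32|\beta|^2+\frac{2}{S^2}\cdot3\sigma^2S\cdot\frac{S}{S+n}\le32|\beta|^2+\frac{6\sigma^2}n .\qquad\square$$

*Proof of Theorem 4.1.* Lemma 6.4 proves (4.2) when $\omega_n=|\beta|^2$. So we may assume that $\varphi>0$, that $\kappa<\infty$, and that $\omega_n$ equals the second term of its minimum.

Put $Q:=\sum_i|X_i|^4$. Then $\mathbb E_XV=|\beta|^2Q+\sigma^2S$. On $\{S>0\}$ we have $|\check\beta-A/S|\le\tau\sqrt V/S$, so

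$$\mathbb E_X|\check\beta-\beta|^2\le\frac{2(1+\tau^2)\sigma^2}{S}+\frac{2\tau^2|\beta|^2Q}{S^2}.$$

On $\{S\ge n\varphi/2\}$ we have $\tau^2\le16\log(1+2/\varphi)\le32\ell_\varphi$. Since $\mathbb EQ=n\psi$, this event contributes to the risk at most

$$\frac{132\,\ell_\varphi\sigma^2}{n\varphi}+\frac{256\,\ell_\varphi\kappa|\beta|^2}{n}.$$

By Lemma 6.4 and (6.4), its complement contributes at most $128\kappa|\beta|^2/n+6\sigma^2/n$. Adding the two bounds gives (4.2). □

*Proof of Theorem 4.3.* Put $\lambda:=n^{2/3}$ and $c:=n^{-1/6}$. Since the two halves of the sample are independent,

$$\Delta:=\mathbb E\big[|\bar\beta-\beta|^2;G\big]=\sigma^2\,\mathbb E[S^{-1};S\ge\lambda]\,\mathbb P(G')\le\frac{\sigma^2}\lambda\,\mathbb P(G'). \tag{6.6}$$

(i) The contribution of $G^c$ is bounded by (4.2), so it suffices to bound $\Delta$.

If $|\beta|\le c/2$, then $G'$ implies $S'\ge\lambda$ and $|A'/S'-\beta|>c/2$. The conditional Chebyshev inequality gives $\mathbb P(G')\le4\sigma^2/(c^2\lambda)$. Since $c^2\lambda^2=n$, we get $\Delta\le4\sigma^4/n$.

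If $|\beta|>c/2$, then $1/\lambda\le4|\beta|^2$, so $\Delta\le4\sigma^2|\beta|^2$. When $\varphi>0$ and $\kappa<\infty$, splitting according to whether $S\ge n\varphi/2$ and using (6.4) also gives

$$\Delta\le\frac{2\sigma^2}{n\varphi}+\frac{16\sigma^2\kappa|\beta|^2}n .$$

Hence $\Delta\le16(1+\sigma^2)\omega_n$ in this case. This proves the inequality in (i). The statement for $\beta=0$ follows because $\omega_n=0$, $\sigma^2\le M$ and $\|\sigma\|^2\le M$.

(ii) By (6.6), $\int\Delta\le Mn^{-2/3}$. It remains to integrate $\mathbb E[|\check\beta-\beta|^2;G^c]$, which we do separately on two sets.

On the set $\{|\beta|\le2c\}$ we use (4.2). Put $\ell:=\log(e+n)$ and $u:=(\ell/n)^{1/3}$. Where $\varphi\le u$, we have $\omega_n\le u^2|\beta/\varphi|^2$. Where $\varphi>u$, we have $\ell_\varphi\le\ell$, so almost everywhere

$$\omega_n\le\frac{\ell\sigma^2}{nu}+|\beta|^2\min\Big(1,\frac{\ell\kappa}n\Big)\le u^2\sigma^2+2c\sqrt{\frac\ell n}\,\Big|\frac\beta\varphi\Big|\sqrt\psi .$$

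Now $c\sqrt{\ell/n}=\ell^{1/2}n^{-2/3}\le u^2$. By the Cauchy–Schwarz inequality,

$$\int_{\{|\beta|\le2c\}}\omega_n\le\big(M^2+M+2M^{3/2}\big)(\ell/n)^{2/3}.$$

On the set $\{|\beta|>2c\}$ we use Lemma 6.4. Conditionally on all the covariates, $G$ is independent of $\check\beta$. Thus

$$\mathbb E\big[|\check\beta-\beta|^2;G^c\big]\le32|\beta|^2\,\mathbb P(G^c)+6\sigma^2/n .$$

If $G$ fails while $S\ge\lambda$ and $S'\ge\lambda$, then $|A'/S'-\beta|\ge|\beta|/2$. Therefore

$$|\beta|^2\,\mathbb P(G^c)\le2|\beta|^2\,\mathbb P(S<\lambda)+\frac{4\sigma^2}\lambda\le8|\beta|^2\,\mathbb E\frac{\lambda^2}{(S+\lambda)^2}+\frac{4\sigma^2}\lambda .$$

By Lemma 6.1, the integral of the right side is at most $8D_n+(48M^2+4M)n^{-2/3}$. Lemma 6.2 completes the proof. □

*Proof of Theorem 4.4.* The models in the proof of Theorem 3.3 satisfy (S). So the supremum is at least a constant multiple of $n^{-2\gamma^*}\ge n^{-1/(2\bar\alpha+1)}$. It remains to prove a lower bound of order $(\log n/n)^{2/3}$.

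Put $\ell:=\frac\delta2\log n$ and $t_n:=\frac13\log(n/\ell)$, which is positive for large $n$. With $f(t):=e^{-|t|}$ and a standard normal $\xi$ independent of $\zeta$, define

$$X:=\zeta\sqrt f,\qquad g(t):=f(t)\,w(t-t_n),\qquad\epsilon:=\xi\sqrt{nf/\ell}\;g .$$

On $[t_n,t_n+1]$ we have $e^{-1}(\ell/n)^{1/3}\le f\le(\ell/n)^{1/3}$. Hence $|\epsilon|\le|\xi|\,w(\cdot-t_n)$ and $\|g\|^2\ge(\ell/n)^{2/3}/(3e^2)$. Moreover $g/\varphi=w(\cdot-t_n)$, and $\varphi$ has no zero. So the models with $\beta=0$ and $\beta=g$ belong to $\mathcal P^s_\alpha(10)$. Let $P_0$ and $P_1$ be the corresponding laws of the sample.

For $\beta=\vartheta g$ with $\vartheta\in\{0,1\}$, we have $Y=\zeta\sqrt f\,g\,(\vartheta+\sqrt{n/\ell}\,\zeta\xi)$. The experiment is thus equivalent to observing $n$ independent $N(\vartheta,n/\ell)$ variables, together with independent signs. It follows that $\int(dP_1/dP_0)^2dP_0=e^\ell=n^{\delta/2}$.

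Let $F:=\{\|\tilde\beta_n\|\ge\|g\|/2\}$. By Markov's inequality and the hypothesis, $P_0(F)=O(n^{-\delta})$. By the Cauchy–Schwarz inequality, $P_1(F)^2\le n^{\delta/2}P_0(F)\to0$. Outside $F$ we have $\|\tilde\beta_n-g\|\ge\|g\|/2$. For large $n$, the risk under $P_1$ is therefore at least $\|g\|^2/8$, which has order $(\log n/n)^{2/3}$. □
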